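\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem*{informaltheorem}{Theorem (informal)}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Dimension-Free Wisdom of Crowds at Almost Every Scale\\ in Forecasting Competitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a winner-take-all forecasting competition, $n$ forecasters who share a belief $Q$ about $m$ binary events compete to be the most accurate.
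Their equilibrium reports are known to mimic $Q$ once $n$ passes a threshold that is exponential in $m$ when $Q$ has full support.
We prove a form of mimicry whose bounds do not depend on $m$ or $Q$.
For the Brier and logarithmic scores, we measure the error of an equilibrium by how far the outcome lies from the winning forecast along any one direction, in the root-mean-square norm.
If we take the worst equilibrium on each scale $2^j\le n<2^{j+1}$, the squared errors sum to at most an absolute constant.
Hence, outside $O(\epsilon^{-2})$ scales, every symmetric equilibrium reproduces the vector of event probabilities, and the distribution of every normalized linear statistic of the outcomes, to within $\epsilon$.
For the Brier score this count is tight, even for the average forecast.
Paying the $r$th place in proportion to $1/r$ removes the exceptional scales and gives error $O(1/\sqrt{\log n})$ for every $n$.
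For the Brier score, no prize schedule has a better worst-case rate.
Up to a rounding term, the Brier results also hold for reports on a finite grid, where symmetric equilibria always exist.
We show that with unrestricted reports they need not.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose $n$ forecasters report probabilities for $m$ binary events, and the most accurate one takes the prize.
Even if they all hold the same belief $Q$ about the outcome $Y\in\{0,1\}^m$, they have reason to spread out, since a forecaster who copies another can at best tie.
\citet{fhmt} study this competition as a \emph{position-optimization game}, in which agents choose positions and a random target goes to the nearest one.
They show that once $n$ is large compared with $1/\min_y Q(y)$, every report is a vertex of the cube and the reports are distributed almost exactly as $Q$.
No individual is truthful, yet the crowd is wise.

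When $Q$ has full support, this threshold is at least $2^m$.
A competition with a hundred events and ten thousand entrants is nowhere near it, and \citet{fhmt} leave the regime of medium $n$ open.
In that regime the crowd cannot cover the possible outcomes.
It might still be right about the quantities that an organizer reads from it, such as the average forecast or the distribution of the number of events that will occur.
Can one rely on these when $m$ is arbitrarily large and the events are arbitrarily correlated?

In this paper, we answer this question with matching upper and lower bounds.
We use the root-mean-square norm, so that $[0,1]^m$ has diameter one for every $m$.
Call a distribution $\sigma$ over reports \emph{$\epsilon$-wise} if, for every unit vector $\theta$, the law of $\ip{\theta}{x}$ under $\sigma$ is within Wasserstein distance $\epsilon$ of the law of $\ip{\theta}{Y}$.
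In particular, the average report is then within $\epsilon$ of the vector of true probabilities.
Call each range $2^j\le n<2^{j+1}$ a \emph{scale}.

\begin{informaltheorem}
Consider Brier competitions with a common belief $Q$, and with reports that are unrestricted or lie on a sufficiently fine grid. All implied constants are absolute.
\begin{enumerate}
\item Under winner-take-all, every symmetric equilibrium is $\epsilon$-wise, except on $O(\epsilon^{-2})$ scales.
\item For small $\epsilon$, some competitions have $\Omega(\epsilon^{-2})$ scales on which the average report of every symmetric equilibrium is off by $\epsilon$. These scales can lie arbitrarily far out.
\item If the $r$th place is paid in proportion to $1/r$, every symmetric equilibrium is $O(1/\sqrt{\log n})$-wise for every $n$. No schedule of prizes has a better worst-case rate.
\end{enumerate}
\end{informaltheorem}

Thus no number of forecasters is large enough to make all winner-take-all competitions wise.
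Each competition, however, can fail on only a bounded number of scales, however many events it has.

Both upper bounds come from a structural fact that also holds for asymmetric equilibria and for the logarithmic score.
Outside the exceptional scales, the winning report is a calibrated scenario: given that $x$ wins, any one linear statistic of the outcome is typically close to its value at $x$.
In a symmetric equilibrium all scenarios are equally likely to win, so the crowd acts as an equally weighted ensemble forecast.
This fact also tells us how far reports lie from the vertices (\S~\ref{sec:app}).

\subsection{Motivating examples}\label{subsec:examples}

\begin{enumerate}
\item \emph{Forecasting tournaments.}
Participants forecast several hundred legislative races under the Brier score.
The races are correlated, and the organizer wants the distribution of the number of seats a party wins.
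Truthful marginal probabilities would not determine this distribution.
The seat totals implied by the reports of an $\epsilon$-wise crowd do, up to $\epsilon m$ seats in Wasserstein distance.

\item \emph{Machine learning competitions.}
Teams train on the same data and are ranked by log loss on a test set.
Here $m$ is often larger than $n$, so any useful bound must avoid a dependence on $2^m$.

\item \emph{Hotelling games with many attributes.}
Firms choose products from a convex set, and each consumer buys the product nearest to their ideal one.
There are far too few firms to cover the space.
One can still ask whether supply matches demand along each combination of attributes.
\end{enumerate}

\subsection{Related work}

Many authors have found that a large field of competitors imitates the distribution of targets.
Examples include \citet{op} and \citet{ns16,ns17} for Hotelling games, and \citet{laster}, \citet{os} and \citet{lgp} for contests to forecast one quantity.
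\citet{fhmt} unify the case of finitely many optimal positions and give rates of $O(1/n)$.
Their conclusion is stronger than ours, since it concerns the full joint distribution, but it needs enough agents to occupy every optimal position.
We know of no earlier guarantee for the crowd that is uniform in the dimension and the distribution.

\citet{monroe} study competitions with many independent events and ask whether individuals are approximately truthful.
\citet{witkowski} and \citet{fgtw} design other mechanisms that make them exactly or approximately so.
We keep the usual leaderboard and study the aggregate of the strategic reports.

Our proofs use three known ideas.
First, an equilibrium field is rarely beaten by an outside challenger (Lemma~\ref{lem:challenger}).
This is the stable lottery property of \citet{cheng}, which \citet{caizheng} derive for symmetric equilibria and extend to several challengers.
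Second, a miscalibrated forecast can be improved by a small step in the offending direction, as in multicalibration \citep{hkrr}.
Third, a bounded quantity cannot improve substantially on many scales.
This energy argument underlies the weak regularity lemma \citep{fk} and the pinning lemma \citep{montanari,rt}.
In those results one constructs a sequence of successive refinements.
Equilibria for different $n$ need not refine one another or optimize any objective, and we can compare them only outside an event of small probability.
Our calibration statement is an approximate, strategic counterpart of the centroid condition for optimal quantizers \citep{lloyd}.

\section{Setting}\label{sec:setting}

\subsection{Model}

Let the position set $\X$ and the target set $\Y$ be Borel subsets of a Euclidean space of any dimension, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$.
Let $d:\X\times\Y\to[0,\infty]$ be a measurable proximity function, and let $Q$ be any distribution on $\Y$.
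Each of $n\ge2$ agents chooses a position $x_i\in\X$, and a target $Y\sim Q$ is drawn independently.
The agents are ranked in increasing order of $d(x_i,Y)$, with ties broken uniformly at random.

The agent ranked $r$th receives $w_r$, where the \emph{prize schedule} satisfies $w_1\ge\dots\ge w_n\ge0$, $w_1>w_n$ and $\sum_r w_r=1$.
An agent's utility is their expected prize.
\emph{Winner-take-all} is the schedule $(1,0,\dots,0)$, which gives the payoffs of \citet{fhmt}.
We replace their finiteness assumption with the following condition, which has a parameter $\delta\ge0$ to allow for rounding.

\begin{condition}\label{cond}
\begin{enumerate}
\item[(a)] $\|x-y\|\le1$ for all $x\in\X$ and $y\in\Y$, and some $x_0\in\X$ has $d(x_0,y)\le1$ for all $y\in\Y$.
\item[(b)] There is a measurable map $(x,v)\mapsto x^v\in\X$, defined for $x\in\X$ and $\|v\|\le1$, such that
\[
d(x^v,y)\le d(x,y)-\ip{v}{y-x}+\tfrac12\|v\|^2+\delta\qquad\text{for all }y\in\Y.
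\]
\end{enumerate}
\end{condition}

Part (a) fixes the units.
Part (b) says that an agent can lean in any direction, and gains if the target lies that way.

A distribution $\mu$ on $\X^n$ is a \emph{coarse correlated equilibrium} if no agent gains by switching to a fixed position.
It is a \emph{Nash equilibrium} if it is also a product distribution.
A \emph{symmetric equilibrium} is a distribution $\sigma$ on $\X$ for which $\sigma^n$ is a Nash equilibrium, and we identify $\sigma$ with $\sigma^n$.

\begin{definition}
Play the game with positions drawn from $\mu$, and independently pick rank $r$ with probability $w_r$.
The \emph{paid position} $W$ is the position of the agent with that rank. Under winner-take-all it is the winner's position.
The \emph{error} of $\mu$ is
\[
\err(\mu)=\sup_{\theta}\ \E\,\bigl|\ip{\theta(W)}{Y-W}\bigr|,
\]
where $\theta$ ranges over all measurable maps from $\X$ to the unit ball.
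\end{definition}

The direction may depend on the position, but not on the target.
The error can therefore be small even when $\|Y-W\|$ is large, as it must be when there are many independent events and few agents.

\begin{definition}
For a distribution $\sigma$ on $\X$, let $\bias(\sigma)=\|\E_{x\sim\sigma}x-\E Y\|$, and let
\[
\dist(\sigma,Q)=\sup_{\theta,f}\ \bigl|\E_{x\sim\sigma}f(\ip{\theta}{x})-\E f(\ip{\theta}{Y})\bigr|,
\]
where $\theta$ is a unit vector and $f:\mathbb R\to\mathbb R$ is $1$-Lipschitz.
This is the max-sliced Wasserstein distance. We call $\sigma$ \emph{$\epsilon$-wise} if $\dist(\sigma,Q)\le\epsilon$.
\end{definition}

\subsection{Motivating example models}

\begin{enumerate}
\item \emph{Brier competitions.}
Let $\Y=\{0,1\}^m$, $\ip{a}{b}=\frac1m\sum_t a_tb_t$ and $d(x,y)=\frac12\|x-y\|^2$.
With \emph{unrestricted} reports, $\X=[0,1]^m$.
Take $x_0=(\frac12,\dots,\frac12)$, and let $x^v$ be the projection of $x+v$ onto the cube.
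Projection does not increase the distance to $y$, so Condition~\ref{cond} holds with $\delta=0$.
With reports on a \emph{grid}, $\X=\{0,\frac1g,\dots,1\}^m$ for an even integer $g$.
Rounding $x^v$ to the grid gives the condition with $\delta=\frac1{2g}$.

\item \emph{Log-score competitions.}
Keep $\Y$, the inner product and $x_0$, let $\X=[0,1]^m$, and let
$d(x,y)=-\frac1m\sum_t\bigl(y_t\log x_t+(1-y_t)\log(1-x_t)\bigr)$.
Put $x^v_t=x_te^{v_t}/(1-x_t+x_te^{v_t})$.
When $d(x,y)$ is finite, the loss on event $t$ changes by
\[
-v_ty_t+\log(1-x_t+x_te^{v_t})\le -v_t(y_t-x_t)+v_t^2/8,
\]
by Hoeffding's lemma. So the condition holds with $\delta=0$.

\item \emph{Hotelling games.}
Let $\X=\Y$ be a compact convex set of diameter at most one, and let $d(x,y)=\frac12\|x-y\|^2$.
Projection again gives $\delta=0$.
If firms are confined to a finite $\delta$-net of the set, the condition holds with that $\delta$.
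\end{enumerate}

\section{Winner-Take-All Equilibria}\label{sec:wta}

\subsection{Existence and initial observations}

When $\X$ is finite, a symmetric equilibrium exists for every $n$ and every schedule \citep{nash}.
Theorem~4 of \citet{fhmt} asserts existence for every compact $\X$ as well, but this can fail for small $n$.
This is why we allow $\delta>0$ throughout.

\begin{proposition}\label{prop:nonexistence}
There is a winner-take-all Brier competition with unrestricted reports, $m=2$ and $n=3$ that has no symmetric equilibrium.
\end{proposition}

The proof is in Appendix~\ref{app:wta}. The example lies outside the large-$n$ regime that \citet{fhmt} characterize.

The next two statements hold for every prize schedule, and they explain why we study the error.
In a symmetric equilibrium $\sigma$, each agent has utility $1/n$, so $\sigma$-almost every position earns exactly $1/n$.
Summing over agents gives $\Pr[W\in A]=n\cdot\sigma(A)/n$ for every Borel set $A$.

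\begin{observation}\label{obs:law}
In a symmetric equilibrium $\sigma$, the paid position $W$ has law $\sigma$.
\end{observation}

\begin{lemma}\label{lem:meaning}
Every $\mu$ satisfies $\E\,\|\E[Y\mid W]-W\|\le\err(\mu)$.
Every symmetric equilibrium satisfies $\bias(\sigma)\le\dist(\sigma,Q)\le\err(\sigma)$.
\end{lemma}

\begin{proof}
For the first claim, let $\theta(x)$ be the unit vector along $\E[Y\mid W=x]-x$.
For the second, taking $f$ to be the identity gives the left inequality.
The right one follows from Observation~\ref{obs:law} and $|f(\ip{\theta}{W})-f(\ip{\theta}{Y})|\le|\ip{\theta}{Y-W}|$.
\end{proof}

We will use only one kind of local deviation.
Given a map $\theta$ into the unit ball and a step size $s$, call the two positions $x^{s\theta(x)}$ and $x^{-s\theta(x)}$ the \emph{$s$-nudges} of $x$.
Substituting them into Condition~\ref{cond}(b) gives the following.

\begin{observation}\label{obs:nudge}
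If $2\sqrt\delta<s\le1$ and $|\ip{\theta(x)}{y-x}|\ge s$, then one of the $s$-nudges $x'$ of $x$ satisfies $d(x',y)\le d(x,y)-s^2/4$.
\end{observation}

Say that a position $x$ \emph{beats} a profile $\bm x$ if $d(x,Y)<\min_i d(x_i,Y)$.

\begin{lemma}\label{lem:challenger}
Let $\bm x$ be drawn from a coarse correlated equilibrium of the winner-take-all game with $n$ agents.
Let $T$ be a random list of $k$ positions, independent of $(\bm x,Y)$.
Then some member of $T$ beats $\bm x$ with probability at most $k/n$.
\end{lemma}

\begin{proof}
Some agent has utility at most $1/n$.
By switching to a fixed $x$, this agent would win whenever $x$ beats $\bm x$, so that event has probability at most $1/n$.
Now condition on $T$ and take a union bound.
\end{proof}

Finally, we record an elementary estimate, proved in Appendix~\ref{app:wta}.

\begin{lemma}\label{lem:tail}
Let $R$ be a random variable in $[0,1]$, and let $s_0,b\ge0$ and $a>0$. Suppose that
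\[
\Pr[R\ge s]\le b+8\cdot2^{-t}+8t^3a^2/s^2
\]
for all $s\in(s_0,1]$ and all integers $t\ge1$. Then $\E R\le s_0+b+1700\,a$.
\end{lemma}

\subsection{Equilibrium convergence and rates}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume Condition~\ref{cond}.
For $j\ge1$, let $\epsilon_j$ be the supremum of $\err(\mu)$ over all coarse correlated equilibria $\mu$ of the winner-take-all games with $2^j\le n<2^{j+1}$ agents, and let $\epsilon_j=0$ if there are none. Then
\[
\sum_{j\ge1}\bigl(\epsilon_j-2\sqrt\delta\,\bigr)_+^2\le C
\]
for an absolute constant $C$.
In particular, if $\delta\le\epsilon^2/16$, then at most $4C/\epsilon^2$ scales have an equilibrium with error above $\epsilon$.
\end{theorem}

The idea is to run one competition on each scale, all against the same target.
A crowd is rarely beaten by the members of much smaller crowds.
Its own nudges, in turn, rarely beat a much larger crowd.
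So if its winner can be improved by a nudge, the best proximity achieved so far must drop near that scale.
This record can drop by at most one in total.

\begin{proof}
Choose any finite number $L$ of scales that have equilibria.
On the $\ell$th of them, choose an equilibrium $\mu_\ell$ with $n_\ell$ agents, and a map $\theta_\ell$ into the unit ball.
Since the scales are distinct and increasing,
\begin{equation}\label{eq:growth}
n_\ell\ge2^\ell\qquad\text{and}\qquad n_k/n_\ell\ge2^{k-\ell-1}\quad\text{for }k>\ell.
\end{equation}
Draw $Y\sim Q$ and profiles $\bm x^{(\ell)}\sim\mu_\ell$, all independently.
Let $W_\ell$ be the winning position in $\bm x^{(\ell)}$, and put
\[
D_\ell=d(W_\ell,Y),\qquad R_\ell=|\ip{\theta_\ell(W_\ell)}{Y-W_\ell}|\in[0,1].
\]
It suffices to bound $\sum_\ell(\E R_\ell-2\sqrt\delta)_+^2$ by an absolute constant.

\paragraph{The record.}
Let $M_i=\min\{1,D_1,\dots,D_i\}$ for $1\le i\le L$. Let $M_i=1$ for $i\le0$, and $M_i=0$ for $i>L$.
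This sequence is nonincreasing. For integers $t\ge1$, define
\[
\Delta_{\ell,t}=\E[M_{\ell-t}-M_{\ell+t}],\qquad a_\ell^2=\sum_{t\ge1}\Delta_{\ell,t}/t^3>0.
\]
For fixed $t$, each decrement of the record is counted for at most $2t$ values of $\ell$. Hence $\sum_\ell\Delta_{\ell,t}\le2t$, and
\begin{equation}\label{eq:budget}
\sum_\ell a_\ell^2\le\sum_{t\ge1}2/t^2<4.
\end{equation}

\paragraph{Comparing with smaller and larger crowds.}
Fix $\ell$, an integer $t\ge1$, and $s\in(2\sqrt\delta,1]$.
Let $E_1$ be the event that $D_\ell>M_{\ell-t}$.
On $E_1$, the profile $\bm x^{(\ell)}$ is beaten by $x_0$ or by a member of some $\bm x^{(i)}$ with $i\le\ell-t$.
By Lemma~\ref{lem:challenger} and \eqref{eq:growth},
\[
\Pr[E_1]\le\frac{1+\sum_{i\le\ell-t}n_i}{n_\ell}\le2^{-\ell}+4\cdot2^{-t}.
\]
Let $E_2$ be the event that $\ell+t\le L$ and that an $s$-nudge, along $\theta_\ell$, of some member of $\bm x^{(\ell)}$ beats $\bm x^{(\ell+t)}$.
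The list of all these nudges is independent of $(\bm x^{(\ell+t)},Y)$. So when $\ell+t\le L$,
\[
\Pr[E_2]\le2n_\ell/n_{\ell+t}\le4\cdot2^{-t}.
\]

\paragraph{Bounding the error.}
Suppose that $R_\ell\ge s$ and that neither event occurs.
By Observation~\ref{obs:nudge}, some $s$-nudge $x'$ of $W_\ell$ satisfies
\[
M_{\ell+t}\le d(x',Y)\le D_\ell-s^2/4\le M_{\ell-t}-s^2/4.
\]
The first inequality holds because $E_2$ fails, or because $M_{\ell+t}=0$ if $\ell+t>L$.
Markov's inequality and $\Delta_{\ell,t}\le t^3a_\ell^2$ now give
\[
\Pr[R_\ell\ge s]\le2^{-\ell}+8\cdot2^{-t}+4t^3a_\ell^2/s^2.
\]
By Lemma~\ref{lem:tail}, $\E R_\ell\le2\sqrt\delta+2^{-\ell}+1700\,a_\ell$.
The theorem follows from \eqref{eq:budget}.
\end{proof}

\subsection{Tightness}

One might suspect that the exceptional scales are an artifact of the proof, or that they would vanish if we asked only about the average forecast.
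Neither is the case.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
For all integers $j\ge6$ and $L\ge1$, there are $m$ and $Q$ such that, in the winner-take-all Brier competition with unrestricted or grid reports, every symmetric equilibrium on each of the $L$ scales $j,\ j+46,\ \dots,\ j+46(L-1)$ satisfies
\[
\bias(\sigma)\ge c/\sqrt L.
\]
For $L=1$ one can take $m=O(j)$.
\end{theorem}

Taking $L=\lfloor c^2/\epsilon^2\rfloor$ shows that the count in Theorem~\ref{thm:main} is optimal up to a constant factor, for small $\epsilon$.
Taking $L=1$ shows that the average forecast can have constant bias even when $n$ is exponential in $m$.

\begin{proof}[Proof sketch]
Most of the events describe a random path down a tree of depth $L$.
The remaining events are copies of one independent event $B$ of probability $1/128$.
Suppose there are between $32$ and $64$ forecasters for each node at depth $\ell$.
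Then almost every such node attracts a forecaster, so the winner must almost always have picked the right node.
Deeper nodes are too numerous to be worth a bet.
A forecaster who picks a node and also bets on $B$ is right about both with probability at most $1/(2n)$.
So almost nobody makes that bet, and the crowd underestimates the probability of $B$ by at least half.
The full proof is in Appendix~\ref{app:wta}.
\end{proof}

\section{Rank-Order Prizes}\label{sec:prizes}

An organizer cannot choose $n$ to avoid the exceptional scales without knowing $Q$.
But paying the top $k$ agents equally resembles winner-take-all with $n/k$ agents.
This suggests dividing the purse among many scales at once.

\subsection{Equilibrium convergence and rates}

Let \emph{band} $j$ consist of the ranks $r$ with $2^{-j}<w_r\le2^{1-j}$.
The \emph{concentration} $\kappa(w)$ of a schedule is the largest total prize paid to one band.

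The \emph{harmonic} schedule is $w_r=1/(rH_n)$, where $H_n=\sum_{r\le n}1/r$.
A band of this schedule that starts at rank $r$ ends before rank $2r$, so it receives at most $1/H_n$.
Thus $\kappa(w)\le1/\log n$.

\begin{theorem}\label{thm:prizes}
Assume Condition~\ref{cond}. For every $n\ge2$ and every schedule $w$, every Nash equilibrium $\mu$ satisfies
\[
\err(\mu)\le2\sqrt\delta+C'\sqrt{\kappa(w)}
\]
for an absolute constant $C'$. For harmonic prizes, $\err(\mu)\le2\sqrt\delta+C'/\sqrt{\log n}$.
\end{theorem}

Here the bands of a single leaderboard play the role that separate competitions played in Theorem~\ref{thm:main}.

\begin{proof}
Write $\kappa=\kappa(w)$.
Fix a map $\theta$ into the unit ball, and put $R=|\ip{\theta(W)}{Y-W}|$ and $D=d(W,Y)$.
In a Nash equilibrium, if we specify one unilateral deviation for each agent, the resulting utilities sum to at most one.
We use this fact twice.

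\paragraph{Paid agents are rarely far away.}
Let $\rho$ be one plus the number of agents with proximity at most one, and set $w_{n+1}=0$.
An agent who switches to $x_0$ receives at least $w_\rho$, so $\E[nw_\rho]\le1$.
The positive prizes at ranks $r\ge\rho$ lie in bands with $2^{-j}<w_\rho$.
Band $j$ receives at most $\min\{\kappa,n2^{1-j}\}\le\sqrt{2\kappa n2^{-j}}$.
Summing this geometric series and applying Jensen's inequality gives
\begin{equation}\label{eq:far}
\Pr[D>1]=\E\sum_{r\ge\rho}w_r\le5\,\E\sqrt{\kappa nw_\rho}\le5\sqrt\kappa.
\end{equation}

\paragraph{Nearby bands have similar cutoffs.}
For $j\in\mathbb Z$, let $r_j$ be the number of prizes larger than $2^{-j}$.
Let $Z_j$ be the smaller of $1$ and the proximity of the agent ranked $r_j$, with $Z_j=0$ if $r_j=0$.
Then $Z_j$ is nondecreasing in $j$ and lies in $[0,1]$.
An agent who deviates to a position with proximity strictly below $Z_j$ ranks among the top $r_j$, and so receives more than $2^{-j}$.

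Let $J$ be the band of the paid rank.
It is independent of the sequence $(Z_j)$, and it takes each value with probability at most $\kappa$.
Fix an integer $t\ge1$ and $s\in(2\sqrt\delta,1]$.
Telescoping gives $\E[Z_J-Z_{J-t-1}]\le(t+1)\kappa$, so
\begin{equation}\label{eq:gap}
\Pr\bigl[Z_J-Z_{J-t-1}\ge s^2/4\bigr]\le8t\kappa/s^2.
\end{equation}

\paragraph{Nudges are not profitable.}
Call an agent at position $x$ and in band $j$ \emph{promotable} if
\[
|\ip{\theta(x)}{Y-x}|\ge s,\qquad d(x,Y)\le1,\qquad Z_j-Z_{j-t-1}<s^2/4.
\]
Such an agent has $d(x,Y)\le Z_j$.
By Observation~\ref{obs:nudge}, one of their $s$-nudges has proximity strictly below $Z_{j-t-1}$.
It earns more than $2^{t+1-j}$, which is at least $2^t$ times their current prize.

Consider the deviation in which an agent draws a position as before and then plays one of its two $s$-nudges at random.
Summing over agents, we get
\begin{equation}\label{eq:promote}
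\tfrac12\cdot2^t\cdot\Pr[\text{the paid agent is promotable}]\le1.
\end{equation}
Together, \eqref{eq:far}, \eqref{eq:gap} and \eqref{eq:promote} give
$\Pr[R\ge s]\le5\sqrt\kappa+2\cdot2^{-t}+8t\kappa/s^2$.
Lemma~\ref{lem:tail} with $a=\sqrt\kappa$ completes the proof.
\end{proof}

\subsection{Tightness}

Up to a constant factor, harmonic prizes are optimal in the worst case.

\begin{theorem}\label{thm:prizes-lower}
For every $n\ge2$ there is an $m=O(\log n)$ with the following property.
In the Brier competition on $m$ independent fair coins, with unrestricted or grid reports and any prize schedule, every symmetric equilibrium satisfies
\[
\dist(\sigma,Q)\ge\frac1{4\sqrt m}=\Omega\Bigl(\frac1{\sqrt{\log n}}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof sketch]
With this many coins, a confident report loses to a cautious one with overwhelming probability.
Replacing confident reports with suitable cautious ones therefore almost never hurts, and it sometimes turns last place into first.
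So equilibrium reports are cautious, and on some event they are far less spread out than the outcome.
The full proof is in Appendix~\ref{app:prizes}.
\end{proof}

\section{Applications}\label{sec:app}

Throughout this section, $\epsilon\in(0,1)$ and $C''$ is a sufficiently large absolute constant.

\subsection{Forecasting competitions}

\begin{corollary}[Forecasting]\label{cor:forecasting}
Fix any $m$ and $Q$.
Consider the Brier or logarithmic score with unrestricted reports, or the Brier score on a grid with $g\ge8/\epsilon^2$.
The following holds under winner-take-all for all $n$ outside $C''/\epsilon^2$ scales, and under harmonic prizes for all $n\ge\exp(C''/\epsilon^2)$.
Every symmetric equilibrium $\sigma$ is $\epsilon$-wise, and
\[
\frac1m\sum_{t=1}^m\bigl(\E_{x\sim\sigma}x_t-\Pr[Y_t=1]\bigr)^2\le\epsilon^2.
\]
Moreover, for every $k$, if $t_1,\dots,t_k$ are independent uniformly random events, then
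\[
\E_{t_1,\dots,t_k}\Bigl|\Pr[Y_{t_1}=\dots=Y_{t_k}=1]-\E_{x\sim\sigma}[x_{t_1}\cdots x_{t_k}]\Bigr|\le k\epsilon.
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:prizes} give $\err(\sigma)\le\epsilon$, so Lemma~\ref{lem:meaning} gives the first two claims.
For the last, write
\[
\prod_iY_{t_i}-\prod_iW_{t_i}=\sum_{j=1}^kA_j\,(Y_{t_j}-W_{t_j}),\qquad A_j=\prod_{i<j}Y_{t_i}\prod_{i>j}W_{t_i}\in[0,1].
\]
Fix all indices except $t_j$, and let $\theta_t$ be the sign of $\E[A_j(Y_t-W_t)]$. Then $\|\theta\|\le1$.
The average over $t$ of $|\E[A_j(Y_t-W_t)]|$ equals $\E[A_j\ip{\theta}{Y-W}]$, which is at most $\epsilon$.
Sum over $j$ and use Observation~\ref{obs:law}.
\end{proof}

In other words, a competition that asks only for marginal probabilities also reveals the typical correlations between events.

\citet{fhmt} ask when forecasters leave the vertices, and how far they move.
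Measure the distance from the vertices by $h(\sigma)=\E_{x\sim\sigma}\frac1m\sum_tx_t(1-x_t)$.
Let $q(k)$ be the least value of $\E\min_{x\in T}\|x-Y\|^2$ over sets $T\subseteq\X$ of at most $k$ reports.

\begin{corollary}[Distance from the vertices]
In a winner-take-all Brier competition, every symmetric equilibrium satisfies, for every $k\ge1$,
\[
q(n)-\err(\sigma)\le h(\sigma)\le q(k)+k/n+\err(\sigma).
\]
\end{corollary}

\begin{proof}
For $y\in\{0,1\}$ we have $(y-x)^2-x(1-x)=(1-2x)(y-x)$.
Taking $\theta(x)_t=1-2x_t$ and using Observation~\ref{obs:law} shows that $h(\sigma)$ is within $\err(\sigma)$ of $\E\|Y-W\|^2$.
The latter is at least $q(n)$, and it is at most $q(k)+k/n$ by Lemma~\ref{lem:challenger}.
\end{proof}

So, outside the exceptional scales, reports are near the vertices if a small fraction of $n$ scenarios can approximate the outcome.
They stay away from the vertices if $n$ scenarios cannot.

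\subsection{Hotelling games}

\begin{corollary}[Hotelling]
Let consumers have any distribution $Q$ on a compact convex set of diameter at most one, in any dimension.
Let firms choose from this set, or from a finite $(\epsilon^2/16)$-net of it.
For all $n$ outside $C''/\epsilon^2$ scales, every symmetric equilibrium is $\epsilon$-wise.
For the same $n$, in every pure equilibrium, the distance from an occupied location to the centroid of its customers is at most $\epsilon$ on average, weighted by market share.
\end{corollary}

Both claims follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:meaning}.

\subsection{Private information}

The bounds on the error do not require a common belief.
Suppose the agents share a prior over a state $\omega$ that determines $Y$, and each sees a private signal before choosing a position.
Define the error of a Bayes--Nash equilibrium as before.

\begin{proposition}
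Theorem~\ref{thm:prizes} holds for Bayes--Nash equilibria under any joint distribution of signals.
Theorem~\ref{thm:main} holds for them if the signals are i.i.d.\ given $\omega$, with a law that does not depend on $n$.
\end{proposition}

\begin{proof}
The deviations in the proof of Theorem~\ref{thm:prizes} depend only on the agent's own position, and that proof never uses independence between the positions and $Y$.

For Theorem~\ref{thm:main}, give each of the $L$ competitions its own agents with fresh signals about the same state.
Each challenger in the proof is either $x_0$ or a function of the position of one agent in another competition.
An agent with utility at most $1/n$ can use their own signal to generate a position with the same law given $\omega$.
So each challenger still succeeds with probability at most $1/n$, and the union bounds are unchanged.
\end{proof}

The paid forecast therefore remains calibrated in the sense of Lemma~\ref{lem:meaning}.
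We make no claim about the unweighted crowd here, because Observation~\ref{obs:law} fails when some signals are more valuable than others.

\section{Discussion}

We have determined how reliable the crowd in a symmetric equilibrium of a Brier competition is when nothing is assumed about the number of events or their correlations.
Under winner-take-all, it can be wrong by $\epsilon$ on $\Theta(\epsilon^{-2})$ scales in the worst case.
Under the best prize schedule, its worst-case distance from $Q$ is $\Theta(1/\sqrt{\log n})$.
Our constants are large and we have not tried to optimize them.
The guarantees also average over events, so they say little about any single event when $m$ is large.

\paragraph{The average forecast.}
Theorem~\ref{thm:prizes-lower} concerns the distribution of reports, and its example has no built-in bias.
Could some schedule make the bias alone vanish faster than $1/\sqrt{\log n}$, uniformly over $Q$?

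\paragraph{Which schedules are wise?}
Theorem~\ref{thm:prizes} shows that vanishing concentration is sufficient for a uniform guarantee.
Theorem~\ref{thm:lower} shows that winner-take-all has no such guarantee.
We do not know whether vanishing concentration is necessary, once schedules are normalized so that last place receives nothing.

\appendix

\section{Proofs omitted from \S~\ref{sec:wta}}\label{app:wta}

\subsection{Proof of Proposition~\ref{prop:nonexistence}}

\begin{proof}
Let $Q(0,0)=0.66$, $Q(1,1)=0.30$ and $Q(0,1)=Q(1,0)=0.02$.
Suppose $\sigma$ is a symmetric equilibrium. Let $z$ be its mass at $(0,0)$, and let $t=1-z$.

The winning report is $(0,0)$ if that outcome occurs and somebody reports it, or if everybody reports it.
By Observation~\ref{obs:law},
\[
z\ge0.66\,(1-t^3)+0.34\,z^3.
\]
In particular $z>0$.
Since $1-t^3-z^3=3zt$ and $z-z^3=zt(1+z)$, the inequality says that $t(1+z)\ge1.98\,t$.
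Hence $t\le0.02$.

The report $(1,1)$ ties with $(0,0)$ on the outcomes $(0,1)$ and $(1,0)$.
Its utility is therefore at most $0.30+0.04\,(\frac13+2t)+t^2<\frac13$, so $\sigma$ has no atom at $(1,1)$.

Now consider the report $(1-\eta,1-\eta)$ for small $\eta>0$.
As $\eta\to0$, it wins on the outcome $(1,1)$ with probability tending to one.
It is also strictly closer than $(0,0)$ to both $(0,1)$ and $(1,0)$.
Its utility is thus at least $0.30+0.04\,z^2-o(1)$.
Since $0.30+0.04\cdot0.98^2>0.338>\frac13$, this is a profitable deviation.
\end{proof}

The existence argument of \citet{fhmt} checks the payoff security condition of \citet{reny} by letting an agent copy the opponents' perturbed strategy.
That condition requires a single strategy that works against all nearby perturbations.

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
We have $\E R=\int_0^1\Pr[R\ge s]\,ds$.
The range $s\le\max\{s_0,2a\}$ contributes at most $s_0+2a$.
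For the remaining $s$ in $[2^ia,2^{i+1}a]$, where $i\ge1$, take $t=2i$ to get $\Pr[R\ge s]\le b+8\cdot4^{-i}(1+8i^3)$.
Since $\sum_{i\ge1}i^32^{-i}=26$,
\[
\E R\le s_0+2a+b+8a\sum_{i\ge1}2^{-i}(1+8i^3)=s_0+b+1674\,a.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Set $p=2^{-7}$, $\eta=2^{-12}$ and $b=2^{46}$.

\paragraph{The events.}
Take a tree of depth $L$ whose root has $2^{j-5}$ children and whose other internal nodes have $b$ children each.
It has $N_\ell=2^{j-5}b^{\ell-1}$ nodes at depth $\ell$.
The scales in the theorem are the ranges $32N_\ell\le n<64N_\ell$.
Let $K=N_L$, and let $U_\ell$ be the depth-$\ell$ ancestor of a uniformly random leaf.

For each depth $\ell$ there is a block of $16K$ events.
Assign to the nodes $u$ at that depth distinct rows $h_u$ of a Hadamard matrix of order $16K$, which exists because $K$ is a power of two.
The outcome of the block is $(1+h_{U_\ell})/2$.
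A final block consists of $K$ copies of an independent event $B$ of probability $p$.
Thus $m=(16L+1)K$.

Within this proof we subtract $\frac12$ from every coordinate in the first $L$ blocks.
We also rescale the inner product to $\frac1K\sum_ta_tb_t$ and write $|\cdot|=\sqrt{16L+1}\,\|\cdot\|$ for its norm. Then
\[
Y=\sum_{k=1}^Le_{U_k}+B\theta,
\]
where the vectors $e_u$ are orthogonal and have norm $2$, and $\theta$ is the indicator vector of the final block, which has norm $1$.
Note that $\ip{\theta}{x}\in[0,1]$ is the average probability that report $x$ assigns to the copies of $B$.

Fix $\ell$, write $N=N_\ell$ and $U=U_\ell$, and let $\sigma$ be a symmetric equilibrium with $32N\le n<64N$.
For a node $u$ at depth $\ell$, let $c_u$ be the sum of the vectors $e_{u'}$ along the path to $u$.
This is a permitted report, since its original coordinates lie in $\{0,\frac12,1\}$.
Distinct points $c_u$ are at distance at least $\sqrt8$.
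We have $Y=c_U+B\theta+Z$, where $Z=\sum_{k>\ell}e_{U_k}$.

\paragraph{Deeper levels rarely matter.}
For a report $x$, let $x_{(k)}$ be its component in block $k$, and let $x^\circ=\sum_{\ell<k\le L}x_{(k)}$.
Orthogonality gives $\E\ip{x_{(k)}}{e_{U_k}}^2\le4|x_{(k)}|^2/N_k$.
By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E\ip{x^\circ}{Z}^2\le4|x^\circ|^2\sum_{k>\ell}\frac1{N_k}\le\frac{4|x^\circ|^2}{(b-1)N}.
\]
Call $x$ \emph{atypical} if $|\ip{x^\circ}{Z}|>\eta|x^\circ|$.
By Markov's inequality and a union bound, the probability $\gamma$ that some submitted report is atypical satisfies
\[
\gamma\le\frac{4n}{\eta^2(b-1)N}\le2^{-13}.
\]

Put $\rho(x)=|x-c_U-B\theta|$, so that $\rho(x)\ge|x^\circ|$.
Reports are ranked by
\[
S(x)=|x-Y|^2-|Z|^2=\rho(x)^2-2\ip{x^\circ}{Z}.
\]
A typical report has $(\rho(x)-\eta)^2\le S(x)+\eta^2\le(\rho(x)+\eta)^2$. Hence, for typical $x$ and $x'$,
\begin{equation}\label{eq:compare}
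S(x)\le S(x')\quad\Longrightarrow\quad\rho(x)\le\rho(x')+2\eta.
\end{equation}

\paragraph{Most nodes are covered.}
Let $G_u=\{x:|x-c_u|\le2\eta\}$, and let $\gamma_u$ be the probability that some report is atypical given $U=u$.
Suppose that $U=u$, that $B=0$, that all reports are typical, and that $c_u$ does not beat the profile.
The point $c_u$ is always typical, so \eqref{eq:compare} gives $W\in G_u$.
By Observation~\ref{obs:law} and Lemma~\ref{lem:challenger},
\[
\sigma(G_u)\ge\frac{1-p-\gamma_u}{N}-\frac1n.
\]
This is at least $\frac1{2N}$ whenever $\gamma_u\le\frac14$, which holds for all but a $4\gamma$ fraction of the nodes.
Let $F$ be the event that some report is atypical or that no report lies in $G_U$.
The reports are independent of each other and of $U$, so
\[
\Pr[F]\le\gamma+4\gamma+\Bigl(1-\frac1{2N}\Bigr)^n\le5\gamma+e^{-16}.
\]

\paragraph{Few forecasters bet on $B$.}
Let $A=\{x:\ip{\theta}{x}>4\eta\}$.
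Suppose $F$ does not occur, and compare the winner with a report in $G_U$ using \eqref{eq:compare}.
If $B=0$, then $|W-c_U|\le4\eta$, so $W\notin A$.
If $B=1$, then $|W-c_U-\theta|\le1+4\eta<\sqrt2$.

A fixed report is at distance less than $\sqrt2$ from at most one of the points $c_u+\theta$.
So the probability that a given forecaster reports in $A$ and wins outside $F$ is at most $\sigma(A)\,p/N$.
By Observation~\ref{obs:law},
\[
\sigma(A)=\Pr[W\in A]\le\Pr[F]+\frac{np}{N}\,\sigma(A)\le\Pr[F]+\tfrac12\sigma(A).
\]
Therefore
\[
\E_{x\sim\sigma}\ip{\theta}{x}\le4\eta+\sigma(A)\le4\eta+10\gamma+2e^{-16}\le\frac p8+\frac p4+\frac p8=\frac p2.
\]
Since $\E\ip{\theta}{Y}=p$, returning to the original norm gives $\bias(\sigma)\ge p/(2\sqrt{16L+1})$.

\paragraph{The case $L=1$.}
Here $Z=0$, and the argument uses only that the points $c_u$ are at distance at least $\sqrt8$.
We may therefore replace the Hadamard rows by $N$ binary words of length $32K$ with pairwise Hamming distance at least $8K$.
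By the Gilbert--Varshamov bound, such words exist with $K=O(\log N)$.
Then $m=33K=O(j)$ and $\bias(\sigma)\ge p/(2\sqrt{33})$.
In both cases we may take $c=1/1500$.
\end{proof}

\section{Proofs omitted from \S~\ref{sec:prizes}}\label{app:prizes}

\subsection{Proof of Theorem~\ref{thm:prizes-lower}}

\begin{proof}
Apply the map $x\mapsto2x-1$, so that $Y$ is uniform on $\{-1,1\}^m$, reports lie in $[-1,1]^m$, and $0$ is a permitted report.
Reports are ranked by $S(x)=\|x\|^2-2\ip{x}{Y}$.
Set $\eta=1/32$ and $m=\lceil8\eta^{-2}\log(32(n+1)^3)\rceil$.

Let $\sigma$ be a symmetric equilibrium.
Draw $X_0,X_1,\dots,X_n$ independently from $\sigma$, where $X_1,\dots,X_n$ are the agents' reports.
Attach to each draw an independent uniform tag for breaking ties.
Let $E$ be the event that $|S(X_i)-\|X_i\|^2|<\eta$ for all $0\le i\le n$.
By Hoeffding's inequality,
\[
\gamma:=\Pr[E^c]\le2(n+1)e^{-m\eta^2/8}\le\frac1{16(n+1)^2}.
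\]

Let $X_0^*=X_0$ if $\|X_0\|^2\le\eta$, and let $X_0^*=0$ otherwise.
On $E$ we have both $S(X_0^*)\le S(X_0)$ and $S(X_0^*)<2\eta$.
Consider the following deviation for agent $1$: if $\|X_1\|^2\ge3\eta$, report $X_0^*$, and otherwise report $X_1$.
In the first case we break ties with the tag of $X_0$, which leaves the law of the ranking unchanged.
On $E$, any report that is replaced has $S(X_1)>2\eta$, so the deviation never lowers the prize.

Let $\Lambda$ be the event that $\|X_i\|^2\ge5\eta$ for some $0\le i\le n$.
Let $O$ be the event that, among all $n+1$ draws, $X_0$ ranks first and $X_1$ ranks last.
On $E\cap\Lambda\cap O$ we have $S(X_1)>4\eta$, and hence $\|X_1\|^2>3\eta$.
The deviation then moves agent $1$ from last place to first.
The event $E\cap\Lambda$ is symmetric in the draws, so $\Pr[E\cap\Lambda\cap O]=\Pr[E\cap\Lambda]/(n(n+1))$.
Since the deviation is not profitable,
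\[
(w_1-w_n)\Bigl(\frac{\Pr[E\cap\Lambda]}{n(n+1)}-\gamma\Bigr)\le0.
\]
As $w_1>w_n$, it follows that
\[
\sigma\bigl(\{x:\|x\|^2\ge5\eta\}\bigr)\le\Pr[\Lambda]\le\gamma\,(1+n(n+1))\le\tfrac1{16}.
\]
Thus $\E_{x\sim\sigma}\|x\|^2\le\frac5{32}+\frac1{16}<\frac14$, and some event $t$ has $\E_{x\sim\sigma}|x_t|\le\frac12$, whereas $|Y_t|=1$.

Let $\theta$ be the unit vector along coordinate $t$, so that $\ip{\theta}{x}=x_t/\sqrt m$, and let $f$ be the absolute value.
The two expectations in the definition of $\dist$ differ by at least $1/(2\sqrt m)$.
Undoing the initial rescaling gives $\dist(\sigma,Q)\ge1/(4\sqrt m)$.
\end{proof}

\end{document}
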